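# The Worst-Case Rate of the Dual Randomized Coordinate Descent Method for PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the dual randomized coordinate descent method of Beck and Teboulle, started at the origin and applied to classical Principal Component Analysis (PCA) with an $n\times d$ data matrix $\mathbf A$. Under uniform sampling, their analysis bounds the smallest expected squared norm of the dual gradient during $T$ epochs by $\|\mathbf A\|^2/T$. We show that this bound is asymptotically exact, constant included. More generally, outside an arbitrarily small initial fraction of the run, the rescaled squared gradient norm can approximate any continuous curve permitted by their summability estimate. The examples have $d=O(\sqrt T)$ and $n$ polynomial in $T$. In the other direction, we prove that the expected sum of the unsquared gradient norms is at most $\pi n$ times the nuclear norm of $\mathbf A$. For $d$ and $T$ above an absolute constant, the worst case over $n$ and $\mathbf A$ of the expected smallest squared gradient norm, divided by $\|\mathbf A\|^2$, is shown to be of order $\min\{1/T,d^2/T^2\}$.

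## 1 Introduction

The subject of this paper is the PCA problem

$$\max\left\{\tfrac12\|\mathbf A\mathbf x\|^2:\|\mathbf x\|\le1\right\},\tag{1.1}$$

where $\mathbf A\in\mathbb R^{n\times d}$ has nonzero rows $\mathbf a_1^T,\dots,\mathbf a_n^T$, together with its Toland dual [12]

$$\max_{\mathbf y\in\mathbb R^n}\left\{q(\mathbf y)\equiv\|\mathbf A^T\mathbf y\|-\tfrac12\|\mathbf y\|^2\right\}.\tag{1.2}$$

Beck and Teboulle [2] proposed to maximize a difference of convex functions by applying randomized coordinate descent (RCD), with exact one-dimensional steps, to its Toland dual. Problem (1.1) is their first and simplest application. For this problem and uniform sampling, their rate of convergence [2, Theorem 5.3] reads

$$\min_{k=1,\dots,N}\mathbb E\|\nabla q(\mathbf y^k)\|^2\le\frac{2n}{N}\,(q_{\rm opt}-q(\mathbf 0))=\frac{\|\mathbf A\|^2}{T},\tag{1.3}$$

where $T=N/n$ is the number of epochs. The proof makes no use of the spectral structure of PCA, and it credits the exact step only with the progress of a gradient step. This leads to two questions:

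(A) Can (1.3) be improved for PCA, even by a constant factor, uniformly in the data?

(B) What is the correct rate when the dimension $d$ is taken into account?

The answer to (A) is negative. The argument behind (1.3) shows that the average of $T\,\mathbb E\|\nabla q(\mathbf y^k)\|^2/\|\mathbf A\|^2$ over the run is at most one. We prove that asymptotically this is the only restriction. Let $G\ge0$ be continuous with $\int_0^1G\le1$. For large $T$, Theorem 5.1 provides centered data in dimension $O(\sqrt T)$ for which, with probability close to one,

$$\|\nabla q(\mathbf y^k)\|^2\approx G(k/N)\,\frac{\|\mathbf A\|^2}{T}.$$

The estimate from below holds for all $k\le N$, and the estimate from above holds after an arbitrarily small fraction of the run. The choice $G\equiv1$ shows that the constant $2$ in (1.3) is optimal.

To answer (B), we prove in Theorem 3.1 that every data matrix satisfies

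$$\sum_{k\ge1}\mathbb E\|\nabla q(\mathbf y^k)\|\le\pi n\|\mathbf A\|_*$$

under uniform sampling, with no assumption on the eigenvalue gaps. As a result, the expected smallest squared gradient norm decays like $1/T^2$ in fixed dimension. Define

$$R(d,T)=\sup_{n,\ \mathbf A\in\mathbb R^{n\times d}}\ \frac{\mathbb E\min_{k=1,\dots,nT}\|\nabla q(\mathbf y^k)\|^2}{\|\mathbf A\|^2}.\tag{1.4}$$

We show that $R(d,T)$ is of order $\min\{1/T,d^2/T^2\}$ once $d$ and $T$ exceed an absolute constant (Corollary 5.2). Note that the minimum is inside the expectation in (1.4) and outside it in (1.3). Our lower bounds apply to both quantities, whereas the upper bound of order $d^2/T^2$ is proved only for (1.4).

Sharp $1/N$ rates for squared stationarity measures are known for steepest descent [4], for first-order methods in general [3], and for the difference of convex algorithm [1]; see also the recent study [6]. These works design the objective function to be difficult. Here the objective is prescribed and only the data can be chosen. Closer in spirit are Scott's slow starting vectors for the Lanczos algorithm [11] and the theorem of Greenbaum, Pták and Strakoš that GMRES can have any nonincreasing convergence curve [7]. We take from them the idea of controlling convergence through the spectrum and the initial spectral weights. We also use the explicit solution of the differential equation behind Oja's method [10, 13]. The difficulty particular to dual RCD is that the starting point is the origin. The required weights, most of which are exponentially small, must be produced by the method itself and must survive its sampling noise.

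The lower bounds concern this method, in exact arithmetic, with uniform sampling and the initialization $\mathbf y^0=\mathbf 0$ prescribed in [2]. They are not lower bounds for other PCA algorithms. They hold for every even $n\ge T^{40}$, an exponent that we have not tried to optimize.

**Paper Layout.** Section 2 recalls the method and its elementary properties. The nuclear norm bound is proved in Section 3. Section 4 introduces a class of data matrices on which the random trajectory can be described explicitly. Two choices within this class yield the lower bounds in Section 5.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\mathbf A\|_*$ for the sum of the singular values of $\mathbf A$, and $\|\mathbf x\|_{\boldsymbol\Lambda}^2=\mathbf x^T\boldsymbol\Lambda\mathbf x$. The $j$th unit vector is $\mathbf e_j$, the subvector of $\mathbf x$ indexed by $L$ is $\mathbf x_L$, and $[n]=\{1,\dots,n\}$. A matrix is *centered* if its rows sum to zero.

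## 2 Prelude on the Dual RCD Method

We first recall the method of [2, Section 6.1].

> **Dual RCD Method for PCA**
>
> **Input.** A matrix $\mathbf A\in\mathbb R^{n\times d}$ with nonzero rows and a positive probability vector $\mathbf p$.
>
> **Initialization.** $\mathbf y^0=\mathbf 0$.
>
> **General Step.** For $k=0,1,\dots$
>
> (a) draw $i_k\in[n]$ from $\mathbf p$, independently of the past;
>
> (b) let $\mathbf y^{k+1}$ be a maximizer of $q$ on the line $\mathbf y^k+\mathbb R\mathbf e_{i_k}$.

Ties in step (b) may be resolved arbitrarily. We set $\mathbf z^k=\mathbf A^T\mathbf y^k$ and $\mathbf x^k=\mathbf z^k/\|\mathbf z^k\|$, with the convention $\mathbf x^0=\mathbf 0$. Let $\tau_i(k)$ be the largest $l\in[k]$ such that $i_{l-1}=i$, and let $\tau_i(k)=0$ if there is none. The following facts are implicit in [2].

**Lemma 2.1 (basic relations).** *For every $k\ge1$:*

*(a) $0<q(\mathbf y^k)\le\|\mathbf z^k\|$, $\ \nabla q(\mathbf y^k)=\mathbf A\mathbf x^k-\mathbf y^k$, and $2q(\mathbf y^k)=\|\mathbf A\mathbf x^k\|^2-\|\nabla q(\mathbf y^k)\|^2$;*

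*(b) $2q(\mathbf y^{k+1})-2q(\mathbf y^k)\ge(\nabla_{i_k}q(\mathbf y^k))^2$;*

*(c) $y_i^k=\mathbf a_i^T\mathbf x^{\tau_i(k)}$ for all $i\in[n]$.*

*Proof.* The values $q(\mathbf y^k)$ are nondecreasing, and $q(\mathbf y^1)=\|\mathbf a_{i_0}\|^2/2>0$. Hence $\mathbf z^k\ne\mathbf 0$, and $q$ is differentiable at $\mathbf y^k$ with the stated gradient. For every $\mathbf y$,

$$2q(\mathbf y)\ge2\langle\mathbf A\mathbf x^k,\mathbf y\rangle-\|\mathbf y\|^2=\|\mathbf A\mathbf x^k\|^2-\|\mathbf A\mathbf x^k-\mathbf y\|^2,$$

with equality at $\mathbf y^k$. This gives (a), and the choice $\mathbf y=\mathbf y^k+\nabla_{i_k}q(\mathbf y^k)\mathbf e_{i_k}$ gives (b). Part (c) holds because the $i$th partial derivative vanishes immediately after the $i$th coordinate is updated. □

Since $2q\le\|\mathbf A\|^2$, part (b) implies that under uniform sampling

$$\sum_{k\ge1}\mathbb E\|\nabla q(\mathbf y^k)\|^2\le n\|\mathbf A\|^2,\tag{2.1}$$

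from which (1.3) follows.

## 3 A Faster Rate in Low Dimension

Let $\sigma_1>\dots>\sigma_r>0$ be the distinct nonzero singular values of $\mathbf A$, and set $\sigma_{r+1}=0$. Define $\varphi:[0,\sigma_1^2]\to\mathbb R_+$ by

$$\varphi(w)=\frac{\sqrt{(\sigma_j^2-w)(w-\sigma_{j+1}^2)}}{\sigma_j},\qquad w\in[\sigma_{j+1}^2,\sigma_j^2].$$

The next lemma is a dual version of the Temple–Kato inequality [8]. It shows that the gradient can be small only if $2q$ is close to one of the numbers $\sigma_j^2$.

**Lemma 3.1.** *For every $k\ge1$ and every $w\in[2q(\mathbf y^k),\|\mathbf A\mathbf x^k\|^2]$, it holds that $\varphi(w)\le\|\nabla q(\mathbf y^k)\|$.*

*Proof.* We omit the index $k$. Put $v=2q(\mathbf y)$, $\rho=\|\mathbf A\mathbf x\|^2$ and $\gamma=\rho-v=\|\nabla q(\mathbf y)\|^2$. Choose $j$ such that $w\in[b,a]$, where $a=\sigma_j^2$ and $b=\sigma_{j+1}^2$. We must show that $(a-w)(w-b)\le a\gamma$. If $v\le b$, this follows from $w-b\le\gamma$. Assume then that $v>b$.

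Let $\nu=\mathbf x^T(\mathbf A^T\mathbf A)^\dagger\mathbf x$, where $\dagger$ denotes the pseudoinverse. The unit vector $\mathbf x$ lies in the range of $\mathbf A^T$, and every nonzero eigenvalue $\lambda$ of $\mathbf A^T\mathbf A$ satisfies $(\lambda-a)(\lambda-b)/\lambda\ge0$. Therefore $\rho+ab\nu\ge a+b$. Moreover, $\|\mathbf y\|^2\ge\mathbf z^T(\mathbf A^T\mathbf A)^\dagger\mathbf z=\nu\|\mathbf z\|^2$, so that

$$v\le2\|\mathbf z\|-\nu\|\mathbf z\|^2\le1/\nu.$$

It follows that $\rho v+ab\ge(a+b)v$, that is, $(a-v)(v-b)\le v\gamma$. Consequently,

$$(a-w)(w-b)\le(a-v)(v-b)+(a-v)(w-v)\le v\gamma+(a-v)\gamma=a\gamma.\qquad\square$$

We now integrate $1/\varphi$ along the sequence of function values, as in the Kurdyka–Łojasiewicz proof of finite length [9].

**Theorem 3.1 (nuclear norm bound).** *Let $\{\mathbf y^k\}$ be generated by the dual RCD method with input $(\mathbf A,\mathbf p)$, and let $B=\pi\|\mathbf A\|_*/\min_ip_i$. Then*

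$$\sum_{k\ge1}\mathbb E\|\nabla q(\mathbf y^k)\|\le B\qquad\text{and}\qquad\mathbb E\min_{k\in[N]}\|\nabla q(\mathbf y^k)\|^2\le\frac{2B^2}{N^2}\quad\text{for all }N\ge1.$$

*Proof.* Let $\Phi(v)=\int_0^v dw/\varphi(w)$. Then $\Phi(\sigma_1^2)=\pi\sum_j\sigma_j\le\pi\|\mathbf A\|_*$. Put $v_k=2q(\mathbf y^k)$ and $g_k=\|\nabla q(\mathbf y^k)\|$. By Lemma 3.1, $\varphi\le g_k$ on $[v_k,v_k+g_k^2]$. If $g_k>0$, Lemma 2.1(b) thus gives

$$\Phi(v_{k+1})-\Phi(v_k)\ge\frac{(\nabla_{i_k}q(\mathbf y^k))^2}{g_k}.$$

Hence, whether or not $g_k$ vanishes, the conditional expectation of this increment is at least $g_k\min_ip_i$. Summing, we obtain

$$\mathbb E\Big(\sum_{l\ge k}g_l\ \Big|\ \mathbf y^0,\dots,\mathbf y^k\Big)\le B\quad\text{for all }k\ge1.$$

The case $k=1$ gives the first claim. For the second, let $Z=\sum_kg_k$. Since $Z^2\le2\sum_kg_k\sum_{l\ge k}g_l$, we have $\mathbb EZ^2\le2B\,\mathbb EZ\le2B^2$. It remains to note that $\min_{k\in[N]}g_k\le Z/N$. □

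## 4 A Class of Slow Data Matrices

From now on the sampling is uniform.

### 4.1 The Construction

Fix $\alpha,\delta\in(0,1)$ and $C_0>0$, and put

$$\beta=\alpha/400,\qquad\kappa=\alpha\beta/2.$$

Let $T$ be an integer, let $n\ge T^{40}$ be even, and set $N=nT$ and $\xi=T^{-12}$.

**Definition 4.1 (ladder).** A **ladder** is a family of pairs $(\ell_j,b_j)_{j\in L}$ such that $|L|\le C_0\sqrt T$, $\ \ell_j\in[\alpha+1/T,\,1-1/T]$, $\ b_j>0$ and $\max_jb_j=1$.

Given a ladder, we add $\lceil2|L|/(\beta\delta)\rceil$ *ground coordinates*, each with $\ell_j=\beta$ and $b_j=1$. The total number of coordinates is $d=O(|L|)$. Put $M=(n-2)/\sum_{j=1}^d\ell_j$, and choose even integers $m_j$ with $|m_j-M\ell_j|<2$ and $\sum_jm_j=n-2$. The matrix $\mathbf A$ consists of the following rows:

- for each $j\in[d]$, $m_j/2$ copies of $\mathbf e_j$ and $m_j/2$ copies of $-\mathbf e_j$, which together form *group* $j$;
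- two *seed rows* $\pm\sqrt{M\xi}\,\mathbf b$, where $\mathbf b=(b_1,\dots,b_d)^T$.

This matrix is centered. With $\lambda_j=m_j/M$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$,

$$\mathbf A^T\mathbf A=M(\boldsymbol\Lambda+2\xi\mathbf b\mathbf b^T).\tag{4.1}$$

Most rows belong to the ground groups, so the method is likely to start at a ground coordinate. We will see that the ladder coordinates then remain exactly zero until a seed row is drawn. By that time $\|\mathbf z^k\|$ is so large that a single row $\pm\mathbf e_j$ has very little effect.

Throughout, $T$ is sufficiently large in terms of the fixed parameters. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ and are uniform in $n$, the ladder, the coordinate, the time and the runs under consideration. In particular, $d\le T$ and $|\lambda_j-\ell_j|\le T^{-39}$. Thus $\lambda_j\in[\alpha,1]$ for $j\in L$, and $\lambda_j\in[\beta/2,2\beta]$ otherwise.

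The next lemma contains all the probabilistic information that we need.

**Lemma 4.1 (typical index sequences).** *With probability at least $1-\delta$, the following properties hold.*

*(a) The row $i_0$ belongs to the group of a ground coordinate $J$.*

*(b) If $k_0$ is the first iteration at which a seed row is drawn, then $t_0\equiv k_0/n$ lies in $[T^{-1/10},\frac15\ln T]$. No seed row is drawn in the next $\lceil n/T\rceil$ iterations, and seed rows are drawn at most $4T$ times in the first $N$ iterations.*

*(c) For all $j\in[d]$ and $0\le l\le k\le N$, the fraction $F_j(l,k)$ of the rows of group $j$ that do not occur among $i_l,\dots,i_{k-1}$ satisfies $|F_j(l,k)-(1-1/n)^{k-l}|\le T^{-19}$.*

*Proof.* Property (a) fails with probability at most $\delta/2+o(1)$. Each iteration draws a seed row with probability $2/n$, independently of the others, so (b) fails with probability $o(1)$.

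For (c), we use the fact that the indicators of empty bins in a balls-and-bins experiment are negatively associated, so that their averages satisfy Hoeffding's inequality [5]. Since $m_j\ge n/T$, the failure probability for one triple $(j,l,k)$ is at most $2\exp(-2m_jT^{-38})\le2\exp(-2n^{1/40})$. There are at most $n^3$ triples. □

We fix a run with these three properties. The rest of the analysis is deterministic.

### 4.2 Averaging over the Rows

Changing the sign of a row changes only the sign of the corresponding dual coordinate. For the analysis we may therefore assume that all rows are nonnegative.

We measure time in epochs. For $t\in(0,T]$ and $k=\lceil nt\rceil$, put

$$\mathbf x(t)=\mathbf x^k,\qquad\mu(t)=\frac{\|\mathbf z^k\|}{M},\qquad\Gamma(t)=\frac{\|\nabla q(\mathbf y^k)\|^2}{M},$$

and let $\mathbf x(t)=\mathbf 0$ for $t\le0$. Define the moving average

$$\mathbf X(t)=\int_0^\infty\mathbf x(t-a)e^{-a}\,da.$$

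It satisfies $\|\mathbf X\|\le1$ and, except at finitely many points, $\mathbf X'=\mathbf x-\mathbf X$. We denote running maxima by $\hat x_j(t)=\max_{t'\le t}x_j(t')$ and $\hat X_j(t)=\max_{t'\le t}X_j(t')$.

**Lemma 4.2 (averaged equations).** *Up to the symmetry $\mathbf y\mapsto-\mathbf y$, the following statements hold on $(0,T]$.*

*(a) $\mathbf x(t)\ge\mathbf 0$. For $t\le t_0$, $\mathbf x(t)=\mathbf e_J$. For $t>t_0$, all entries of $\mathbf x(t)$ are positive and $\mu(t)\ge T^{-1/8}$.*

*(b) There are functions $\theta$ and $\eta_j$ such that*

$$\mu x_j=\lambda_jX_j+f_j,\qquad f_j=\xi b_j\theta+\eta_j,\qquad|\eta_j|\le T^{-15}\hat x_j.\tag{4.2}$$

*Moreover, $0\le\theta\le2\sqrt T$, $\ \mu x_j\ge\xi b_j\theta$, and $\theta\ge\frac12$ on $(t_0,t_0+1/T]$.*

*(c) $\displaystyle\Gamma(t)=\int_0^\infty\|\mathbf x(t)-\mathbf x(t-a)\|_{\boldsymbol\Lambda}^2\,e^{-a}\,da+O(T^{-10})$.*

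*Proof.* (a) A step at row $i$ maximizes $\|\tilde{\mathbf z}+u\mathbf a_i\|-u^2/2$ over $u\in\mathbb R$, where $\tilde{\mathbf z}=\mathbf z-y_i\mathbf a_i$.

We claim that for $1\le k\le k_0$, the vector $\mathbf y^k$ is the indicator vector of the rows of group $J$ drawn so far. Indeed, for $c\ge1$, the unique maximizer of $|c+u|-u^2/2$ is $u=1$, and the unique maximizer of $\sqrt{c^2+u^2}-u^2/2$ is $u=0$. The only remaining case is $\tilde{\mathbf z}=\mathbf 0$, where the two choices $u=\pm1$ differ by the symmetry $\mathbf y\mapsto-\mathbf y$. This proves the claim.

Let $c$ be the number of distinct rows of group $J$ drawn before iteration $k_0$. For $k\ge k_0$, Lemmas 2.1 and 4.1 give

$$\|\mathbf z^k\|\ge q(\mathbf y^{k_0})=\frac c2\ge\frac{m_J}2\left(1-e^{-t_0}-T^{-19}\right)\ge MT^{-1/8}.$$

If $\mathbf a_i^T\tilde{\mathbf z}>0$, then every maximizer $u$ is positive, since a negative $u$ is worse than $-u$ and the derivative at zero is positive. This condition holds at iteration $k_0$. Since $\mathbf b>\mathbf 0$, it also holds whenever $\mathbf y\ge\mathbf 0$ has a positive entry at a seed row and a positive entry at a non-seed row. By induction, every update from iteration $k_0$ on produces a positive entry, which proves (a).

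(b) Let $k=\lceil nt\rceil$. For any numbers $\phi_0,\dots,\phi_k$,

$$\frac1{m_j}\sum_{i\in\text{group }j}\phi_{\tau_i(k)}=\phi_k-\sum_{l<k}F_j(l,k)(\phi_{l+1}-\phi_l).$$

Put $\phi(t')=\phi_{\max\{\lceil nt'\rceil,0\}}$. The integral $\int_0^\infty\phi(t-a)e^{-a}da$ is given by the same expression with $e^{-(t-l/n)}$ in place of $F_j(l,k)$. This number is within $2/n$ of $(1-1/n)^{k-l}$. By Lemma 4.1(c),

$$\Big|\frac1{m_j}\sum_{i\in\text{group }j}\phi_{\tau_i(k)}-\int_0^\infty\phi(t-a)e^{-a}da\Big|\le2T^{-19}\sum_{l<k}|\phi_{l+1}-\phi_l|.\tag{4.3}$$

We next bound the variation of $x_j$. By Lemma 2.1(c), a step at a non-seed row changes $z_j$ by at most $\hat x_j(t)$ and changes $\|\mathbf z\|$ by at most $1$. After iteration $k_0$, such a step therefore changes $x_j$ by at most $2T^{1/8}\hat x_j(t)/M$. The only other steps that can change $x_j$ are the first step and the seed steps. Since $n/M\le d+1$,

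$$\sum_{l<k}|x_j^{l+1}-x_j^l|\le\Big(1+4T+\frac{2NT^{1/8}}M\Big)\hat x_j(t)\le T^3\hat x_j(t).\tag{4.4}$$

Let $\theta(t)$ be the sum of $\mathbf b^T\mathbf x^{\tau_i(k)}$ over the two seed rows $i$. Then $0\le\theta\le2\|\mathbf b\|\le2\sqrt T$, and Lemma 2.1(c) gives

$$\mu(t)x_j(t)=\frac{\lambda_j}{m_j}\sum_{i\in\text{group }j}x_j^{\tau_i(k)}+\xi b_j\theta(t).$$

This implies $\mu x_j\ge\xi b_j\theta$, and together with (4.3) and (4.4) it implies (4.2). Finally, the first seed step moves $\mathbf z$ by at most $M\xi\|\mathbf b\|^2\le MT^{-11}$. Thus $\mathbf b^T\mathbf x^{k_0+1}\ge x_J^{k_0+1}\ge\frac12$, and $\theta$ keeps this value until the next seed step.

(c) By Lemma 2.1, $\nabla_iq(\mathbf y^k)=\mathbf a_i^T(\mathbf x^k-\mathbf x^{\tau_i(k)})$. The seed rows contribute at most $8\xi\|\mathbf b\|^2\le8T^{-11}$ to $\Gamma$. For group $j$, apply (4.3) to $\phi_l=(x_j^k-x_j^l)^2$, whose variation is at most $2T^3$ by (4.4). Multiplying by $\lambda_j$ and summing over $j$ gives the result. □

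It follows from (4.2) that $\|\mathbf f\|\le T^{-10}$ and $\mu\le2$, and also that

$$\mu\le\|\mathbf X_L\|+2\beta+T^{-10},\tag{4.5}$$

$$X_j'=\Big(\frac{\lambda_j}{\mu}-1\Big)X_j+\frac{f_j}{\mu}.\tag{4.6}$$

For $j\in L$, the coordinate $x_j$ vanishes up to time $t_0$. Hence (4.2) gives

$$\hat x_j\le T^{1/8}\big(\hat X_j+2\sqrt T\xi b_j+T^{-15}\hat x_j\big).$$

Therefore $\hat x_j\le T(\hat X_j+\xi b_j)$, and

$$|\eta_j|\le T^{-14}(\hat X_j+\xi b_j)\quad\text{for all }j\in L.\tag{4.7}$$

It is essential that (4.7) is a *relative* error bound, since $b_j$ may be exponentially small.

### 4.3 The Trajectory

Put $t_1=\frac12\ln T$. We first show that by time $t_1$ the weights $b_j$ have been transferred to the iterate, up to a slowly varying factor.

**Lemma 4.3 (seeding).** *There is a function $\Psi:[\alpha,1]\to(0,\infty)$ with $0\le(\ln\Psi)'\le T^{1/8}t_1$ such that*

$$X_j(t_1)=(1+o(1))\,b_j\Psi(\lambda_j)\quad\text{for all }j\in L.$$

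*Moreover, $\|\mathbf X_L(t_1)\|\ge\beta$.*

*Proof.* Let $j\in L$. Since $X_j'\ge-X_j$,

$$\hat X_j(t)\le\sqrt T\,X_j(t)\quad\text{for }t\le t_1.\tag{4.8}$$

By (4.6)–(4.8), on $(t_0,t_1]$ we can write

$$X_j'=\Big(\frac{\lambda_j}\mu-1+\epsilon_j\Big)X_j+\xi b_j\Big(\frac\theta\mu+\epsilon_j\Big),\qquad|\epsilon_j(t)|\le T^{-13},\qquad X_j(t_0)=0.\tag{4.9}$$

Define

$$E_\lambda(t)=\exp\int_t^{t_1}\Big(\frac\lambda{\mu(t')}-1\Big)dt',\qquad\Psi(\lambda)=\xi\int_{t_0}^{t_1}E_\lambda(t)\frac{\theta(t)}{\mu(t)}\,dt.$$

The bounds on $(\ln\Psi)'$ follow from $\mu\ge T^{-1/8}$. On $(t_0,t_0+1/T]$ we have $\theta/\mu\ge\frac14$ and $E_\lambda\ge E_\lambda(t_0)/2$, and hence $\Psi(\lambda)\ge\xi E_\lambda(t_0)/(8T)$. Also, $E_\lambda\le\sqrt T E_\lambda(t_0)$ on $[t_0,t_1]$. Solving (4.9) now gives

$$X_j(t_1)=(1+o(1))\,b_j\Psi(\lambda_j)+O\big(T^{-12}\xi b_jE_{\lambda_j}(t_0)\big)=(1+o(1))\,b_j\Psi(\lambda_j).$$

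To prove the last assertion, note that $x_j\ge\xi b_j/4$ on $(t_0,t_0+1/T]$ by Lemma 4.2(b). Thus $X_j(t_0+1/T)\ge\xi b_j/(8T)$, and by (4.8), $X_j\ge\xi b_jT^{-2}$ on $[t_0+1/T,t_1]$. On this interval we therefore have $\|\mathbf X_L\|\ge T^{-14}$, and (4.9) implies $X_j'\ge(\alpha/\mu-2)X_j$.

Whenever $\|\mathbf X_L\|\le\beta$, inequality (4.5) gives $\mu\le4\beta=\alpha/100$, so that $\|\mathbf X_L\|'\ge98\|\mathbf X_L\|$. The interval has length at least $\frac14\ln T$. Hence $\|\mathbf X_L\|$ reaches $\beta$ before time $t_1$ and does not fall below $\beta$ in the remainder of the interval. □

After time $t_1$, the primal iterate follows an explicit curve, traversed according to the clock

$$s(t)=\int_{t_1}^t\frac{dt'}{\mu(t')}.$$

**Theorem 4.1 (description of the trajectory).** *Consider a run with the properties in Lemma 4.1. Let $\mathbf w(s)$ be the unit vector whose entries are proportional to $\lambda_jX_j(t_1)e^{\lambda_js}$.*

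*(a) For $t\in[t_1,T]$, we have $\|\mathbf x(t)-\mathbf w(s(t))\|\le T^{-5}$, $\ \kappa\le\mu(t)\le2$ and $\|\mathbf w_L(s(t))\|\ge\kappa$.*

*(b) There is a $T^{1/4}$-Lipschitz function $\psi$ on $[\alpha,1]$ such that, for $0\le s\le T/\kappa$, the entries $w_j(s)$, $j\in L$, are proportional to $(1+o(1))\,b_j\exp(\ell_js+\psi(\ell_j))$.*

*(c) For $t\in(0,t_1]$, $\ \Gamma(t)\ge\beta/(4\sqrt T)$. For $t\in[t_1,T]$,*

$$\Gamma(t)\ge\sum_{j\in L}(\lambda_j-\mu(t))^2\,w_j(s(t))^2-O(T^{-5}).$$

*Proof.* (a) Let $Y_j(t)=X_j(t_1)\exp(\lambda_js(t)-(t-t_1))$ and $\hat Y_j(t)=\max_{[t_1,t]}Y_j$. By (4.6),

$$X_j(t)-Y_j(t)=\int_{t_1}^t\frac{Y_j(t)}{Y_j(t')}\,\frac{f_j(t')}{\mu(t')}\,dt'.\tag{4.10}$$

Let $j_*$ maximize $X_j(t_1)$ over $j\in L$. By Lemma 4.3, $X_{j_*}(t_1)\ge2/T$. Call $j$ *high* if $\lambda_j\ge\lambda_{j_*}$, and *low* otherwise. A high coordinate belongs to $L$. Since $\Psi$ is nondecreasing and $b_{j_*}\le1$, it satisfies $X_j(t_1)\ge b_j/T$. By (4.2), (4.7) and (4.8),

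$$|f_j(t)|\le T^{-10}\max_{[t_1,t]}X_j\quad\text{for high }j\text{ and }t\ge t_1.\tag{4.11}$$

Consider an interval $[t_1,\bar t]$ on which

$$\|\mathbf X-\mathbf Y\|\le T^{-5}\quad\text{and}\quad X_j\le2\hat Y_j\ \text{ for all high }j.\tag{4.12}$$

Since $\mu-\|\mathbf f\|\le\|\mathbf X\|\le1$, we have $\frac12T^{-1/8}\le\|\mathbf Y\|\le2$ on this interval. As a function of $s$, the logarithm of $Y_j/\|\mathbf Y\|$ is an affine function minus a convex log-sum-exp term, and is therefore concave. For $t_1\le t''\le t'\le t\le\bar t$, it follows that

$$\min\{Y_j(t''),Y_j(t)\}\le4T^{1/8}Y_j(t').$$

Choosing $t''$ such that $Y_j(t'')=\hat Y_j(t')$, we obtain

$$\frac{Y_j(t)}{Y_j(t')}\le4T^{1/8}\,\frac{\hat Y_j(t)}{\hat Y_j(t')}.\tag{4.13}$$

For high $j$, substituting (4.11)–(4.13) into (4.10) gives $|X_j-Y_j|\le T^{-8}\hat Y_j$. For low $j$, inequality (4.13) applied to $j_*$ gives

$$\frac{Y_j(t)}{Y_j(t')}\le\frac{Y_{j_*}(t)}{Y_{j_*}(t')}\le4T^{9/8}.$$

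Together with (4.10) and $|f_j|\le T^{-10}$, this yields $|X_j-Y_j|\le T^{-7}$. Thus $\|\mathbf X-\mathbf Y\|\le T^{-6}$, and both inequalities in (4.12) are strict. By continuity, these estimates hold on all of $[t_1,T]$.

We have $\|\mathbf Y_L\|'\ge(\alpha/\mu-1)\|\mathbf Y_L\|$. By (4.5), the right-hand side is positive whenever $\|\mathbf Y_L\|\le\beta$. Since $\|\mathbf Y_L(t_1)\|\ge\beta$, it follows that $\|\mathbf Y_L\|\ge\beta$ throughout. The assertions of (a) now follow from

$$\mathbf w(s(t))=\frac{\boldsymbol\Lambda\mathbf Y}{\|\boldsymbol\Lambda\mathbf Y\|},\qquad\alpha\beta\le\|(\boldsymbol\Lambda\mathbf Y)_L\|\le\|\boldsymbol\Lambda\mathbf Y\|\le2,\qquad\|\mu\mathbf x-\boldsymbol\Lambda\mathbf Y\|\le2T^{-6}.$$

(b) Take $\psi(\lambda)=\ln(\lambda\Psi(\lambda))$, and use Lemma 4.3 and $|\lambda_j-\ell_j|\le T^{-39}$.

(c) The part $a\ge t$ of the integral in Lemma 4.2(c) equals $e^{-t}\|\mathbf x(t)\|_{\boldsymbol\Lambda}^2$, which is at least $\beta e^{-t}/2$. This gives the first bound. By Jensen's inequality, the whole integral is at least

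$$\|\mathbf x-\mathbf X\|_{\boldsymbol\Lambda}^2\ge\|\boldsymbol\Lambda(\mathbf x-\mathbf X)\|^2=\|(\boldsymbol\Lambda-\mu\mathbf I)\mathbf x+\mathbf f\|^2,$$

and the second bound follows from (a). □

## 5 Lower Bounds for Dual RCD

We now apply Theorem 4.1 to two ladders. Recall that the method starts at the origin and samples uniformly.

### 5.1 Prescribing the Convergence Curve

**Theorem 5.1.** *Let $G:[0,1]\to\mathbb R_+$ be continuous with $\int_0^1G\le1$, and let $\delta\in(0,1)$. There are constants $C$ and $T_0$, depending only on $G$ and $\delta$, with the following property. For every integer $T\ge T_0$ and every even $n\ge T^{40}$, there is a centered matrix $\mathbf A$ with $n$ nonzero rows and at most $C\sqrt T$ columns such that, with $N=nT$ and with probability at least $1-\delta$,*

$$\frac{T\|\nabla q(\mathbf y^k)\|^2}{\|\mathbf A\|^2}\ge G(k/N)-\delta\quad\text{for all }1\le k\le N,\tag{5.1}$$

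$$\frac{T\|\nabla q(\mathbf y^k)\|^2}{\|\mathbf A\|^2}\le G(k/N)+\delta\quad\text{for all }\delta N\le k\le N.\tag{5.2}$$

*Proof.* We choose the ladder so that the weights $w_j^2$ form a narrow Gaussian profile that moves up the spectrum at a prescribed speed.

*Step 1: the ladder.* Choose $\alpha\in(0,\frac18)$ so small that $G_1=(1-8\alpha)G+4\alpha$ is uniformly within $\delta/2$ of $G$. Then $G_1>0$ and $\int_0^1G_1\le1-4\alpha$. Add to $G_1$ a continuous nonnegative function, supported in $[0,\delta]$ and with integral less than $\alpha$, so that the sum $H$ satisfies

$$\alpha\kappa^2H(0)\ge4(1+\max G).\tag{5.3}$$

Put $v(u)=2\alpha+\int_0^uH$, and note that $v(1)<1-\alpha$. Define a $C^2$ function $I$ on $\mathbb R$ by

$$I(2\alpha)=I'(2\alpha)=0,\qquad I''(v(u))=\frac1{v(u)H(u)}\quad(0\le u\le1),\tag{5.4}$$

with $I''$ constant on each side of $[v(0),v(1)]$. Then $I''$ is uniformly continuous and lies between two positive constants.

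Consider the probability distribution proportional to $e^{-\gamma\omega^2}$ on a translate of the grid $h\mathbb Z$. As $h\to0$, its variance tends to $1/(2\gamma)$, uniformly over the translates and over $\gamma$ in the range of $I''$. Fix $h>0$ such that the relative error is at most

$$\epsilon_0=\min\Big\{\frac14,\frac{\delta}{4\max H}\Big\}.$$

Let the $\ell_j$ be the numbers $1-jh/\sqrt T$, $j\ge1$, that are at least $\alpha+1/T$. Let $b_j$ be proportional to $e^{-TI(\ell_j)}$, with maximum $1$. This is a ladder with $C_0=1/h$. The associated matrix has $O(\sqrt T)$ columns, and $\|\mathbf A\|^2=(1+o(1))M$ by (4.1). We fix a run with the properties in Lemma 4.1.

*Step 2: the profile.* Let $V$ be the inverse function of $I'$, and write $V_t=V(s(t)/T)$. Let $\bar t$ be the largest $t\in[t_1,T]$ with $V_t\le1-\alpha$. For $t\in[t_1,\bar t]$, put $\omega_j=\sqrt T(\ell_j-V_t)$. Since $V_t\in[2\alpha,1-\alpha]$, these are consecutive points of a grid of mesh $h$, and they extend arbitrarily far in both directions as $T\to\infty$.

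By Theorem 4.1(b) and Taylor's formula, the numbers $w_j(s(t))^2$, $j\in L$, are proportional to

$$(1+o(1))\exp\big(-I''(\zeta_j)\,\omega_j^2+O(T^{-1/4}|\omega_j|)\big),$$

where $\zeta_j$ lies between $V_t$ and $\ell_j$. These expressions have a common Gaussian majorant, and for bounded $\omega_j$ they equal $(1+o(1))\exp(-I''(V_t)\omega_j^2)$. Consider the distribution that gives $\lambda_j$ the probability $w_j^2/\|\mathbf w_L\|^2$, $j\in L$. By dominated convergence, its mean is $V_t+O(T^{-1/2})$, its fourth central moment is $O(T^{-2})$, and its variance $W_t$ satisfies

$$TW_t=\frac{1+\epsilon(t)}{2I''(V_t)}+o(1),\qquad|\epsilon(t)|\le\epsilon_0.\tag{5.5}$$

*Step 3: the first epochs.* Put $t_2=T^{1/4}$. For $t\le t_1$, Theorem 4.1(c) gives $T\Gamma(t)\ge\beta\sqrt T/4$. For $t\in[t_1,t_2]$ we have $s(t)=o(T)$, so that $V_t=2\alpha+o(1)$. In particular, $\bar t\ge t_2$. On this interval, Theorem 4.1(c), (5.4) and (5.5) give

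$$T\Gamma(t)\ge\kappa^2TW_t-o(1)\ge\tfrac34\alpha\kappa^2H(0)-o(1).$$

By (5.3), $T\Gamma(t)\ge1+\max G$ on $(0,t_2]$.

*Step 4: the clock.* For $t\ge t_2/2$ we have $s(t)\ge t_2/5$. The ground part of $\mathbf w(s(t))$ has norm at most $\kappa^{-1}e^{-(\alpha-2\beta)s(t)}$, which is smaller than any fixed power of $1/T$. Hence, for $t\in[t_2/2,\bar t]$, the moment estimates of Step 2 also hold for the distribution $(w_j^2)_{j\in[d]}$.

Let $\rho=\mathbf w^T\boldsymbol\Lambda\mathbf w$. Differentiation with respect to $s$ gives

$$\mathbf w'=(\boldsymbol\Lambda-\rho\mathbf I)\mathbf w,\qquad\mathbf w''=(\boldsymbol\Lambda-\rho\mathbf I)^2\mathbf w-2\|\mathbf w'\|^2\mathbf w.$$

At $s=s(t)$, the moment estimates therefore yield

$$\|\mathbf w'\|=O(T^{-1/2}),\qquad\|\mathbf w''\|=O(T^{-1}),\qquad\|\mathbf w'\|_{\boldsymbol\Lambda}^2=V_tW_t+o(T^{-1}).\tag{5.6}$$

Since $s'\le1/\kappa$, it follows that $\|\mathbf x(t)-\mathbf x(t-a)\|=o(1)$ for $t\in[3t_2/4,\bar t]$ and $0\le a\le2\ln T$. Thus $\|\mathbf X(t)-\mathbf x(t)\|=o(1)$, and by (4.2),

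$$\mu(t)=\|\boldsymbol\Lambda\mathbf w(s(t))\|+o(1)=V_t+o(1)\quad\text{on }[3t_2/4,\bar t].\tag{5.7}$$

Let $U(S)=\int_0^SV$. By (5.7), the derivative of $t\mapsto T\,U(s(t)/T)$ is $V_t/\mu(t)=1+o(1)$. Hence $U(s(t)/T)=t/T+o(1)$ on $[t_2,\bar t]$. On the other hand, (5.4) implies that $U(I'(v(u)))=u$ for $u\in[0,1]$, and in particular $U(I'(1-\alpha))>1$. We conclude that $\bar t=T$ and

$$V_t=v(t/T)+o(1)\quad\text{on }[t_2,T].\tag{5.8}$$

*Step 5: the gradient.* Let $t\in[t_2,T]$ and $0\le a\le2\ln T$. By (5.7), $s(t)-s(t-a)=(1+o(1))a/V_t$. Taylor's formula, (5.6) and Theorem 4.1(a) give

$$\|\mathbf x(t)-\mathbf x(t-a)\|_{\boldsymbol\Lambda}=(1+o(1))\frac a{V_t}\|\mathbf w'(s(t))\|_{\boldsymbol\Lambda}+O(a^2/T+T^{-5}).$$

We substitute this into Lemma 4.2(c). The range $a>2\ln T$ contributes $O(T^{-2})$, and $\int_0^\infty a^2e^{-a}da=2$. Using (5.4)–(5.6) and (5.8), we arrive at

$$T\Gamma(t)=\frac{2TW_t}{V_t}+o(1)=(1+\epsilon(t))H(t/T)+o(1).$$

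Here $|\epsilon(t)H(t/T)|\le\delta/4$. Moreover, $H\ge G-\delta/2$ on $[0,1]$ and $H\le G+\delta/2$ on $[\delta,1]$. Together with Step 3 and $\|\mathbf A\|^2=(1+o(1))M$, this proves (5.1) and (5.2). □

**Remark 5.1.** The condition $\int_0^1G\le1$ is necessary. Indeed, summing (5.1) over $k$, taking expectations and using (2.1) gives $(1-\delta)(\int_0^1G-\delta)\le1$ in the limit $T\to\infty$, and $\delta$ is arbitrary.

**Corollary 5.1 (sharpness of (1.3)).** *Fix $\delta\in(0,1)$ and $K\ge1$. For all sufficiently large integers $T$, all even $n\ge T^{40}$ and $N=nT$, each of the following holds for some centered matrix with $n$ rows and $O(\sqrt T)$ columns:*

*(a) $\displaystyle\min_{k\in[N]}\mathbb E\|\nabla q(\mathbf y^k)\|^2\ge(1-\delta)^2\,\frac{2n}N\,(q_{\rm opt}-q(\mathbf 0))$;*

*(b) $\displaystyle\mathbb E\|\nabla q(\mathbf y^N)\|^2\ge\frac{Kn}{N}\,(q_{\rm opt}-q(\mathbf 0))$.*

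*Proof.* Recall that $q_{\rm opt}-q(\mathbf 0)=\|\mathbf A\|^2/2$. For (a), apply Theorem 5.1 with $G\equiv1$. For (b), apply it with $G(u)=(K+1)u^K$ and tolerance $\frac12$. □

Thus the constant in [2, Theorem 5.3] cannot be reduced, and the bound does not extend to the last iterate with any absolute constant.

### 5.2 The Role of the Dimension

The second ladder shows that the dependence on the dimension given by Theorem 3.1 is of the correct order, even when the leading eigenvalue is well separated.

**Theorem 5.2.** *There are absolute constants $c,C,T_0>0$ with the following property. For all integers $T\ge T_0$ and $2\le D\le\sqrt T$, and every even $n\ge T^{40}$, there is a centered matrix $\mathbf A$ with $n$ nonzero rows and at most $CD$ columns such that, with probability at least $\frac12$,*

$$\|\nabla q(\mathbf y^k)\|\ge\frac{cD}T\|\mathbf A\|\quad\text{for all }k\in[nT].$$

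*In addition, the second eigenvalue of $\mathbf A^T\mathbf A$ is at most $\frac23$ of the first.*

*Proof.* Take $\alpha=\frac14$, $\delta=\frac12$, $C_0=2$ and $h=\kappa D/T$. Consider the ladder

$$(\ell_j,b_j)=\big(\tfrac12+jh,\ e^{1-j^2}\big)\quad(j\in[D]),\qquad(\ell_{D+1},b_{D+1})=\big(\tfrac9{10},\ e^{-T^2}\big).$$

Since $Dh\le\kappa$, formula (4.1) gives the claim about the eigenvalues and shows that $\|\mathbf A\|^2\le M$. It thus suffices to prove that $\Gamma(t)\ge c^2D^2/T^2$ on $(0,T]$ for every run with the properties in Lemma 4.1. For $t\le t_1$, this follows from Theorem 4.1(c).

Let $t\in[t_1,T]$, and write $s=s(t)$ and $\mathbf w=\mathbf w(s)$. Then $0\le s\le T/\kappa$, so that $0\le hs\le D$. By Theorem 4.1(b), $w_{D+1}=o(1)$, and hence $\sum_{j\le D}w_j^2\ge\kappa^2/2$. Since $hT^{1/4}=o(1)$, the same result gives

$$\ln\frac{w_{j+1}}{w_j}=hs-2j-1+o(1),\qquad1\le j<D.\tag{5.9}$$

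Let $w_{j_0}$ be the largest of $w_1,\dots,w_D$. The right-hand side of (5.9) is negative for $j=D-1$, so $j_0<D$. If $j_0=1$, then (5.9) gives $w_{j_0+1}\ge e^{-4}w_{j_0}$. If $j_0>1$, the same inequality follows by comparing (5.9) at $j_0$ and at $j_0-1$, where its value is nonnegative. Consequently, the sum $\sum_{j\le D}w_j^2$ retains at least the fraction $e^{-9}$ of its value when any one term is omitted.

All but at most one of $\lambda_1,\dots,\lambda_D$ are at distance at least $h/3$ from $\mu(t)$. Theorem 4.1(c) therefore gives

$$\Gamma(t)\ge\frac{h^2}9\cdot\frac{e^{-9}\kappa^2}2-O(T^{-5})\ge\frac{c^2D^2}{T^2}$$

for a suitable absolute constant $c>0$. □

We can now determine the worst-case rate (1.4).

**Corollary 5.2 (the worst-case rate).** *There are absolute constants $c_1,d_1,T_1>0$ such that, for all integers $d\ge d_1$ and $T\ge T_1$,*

$$c_1\min\Big\{\frac1T,\frac{d^2}{T^2}\Big\}\le R(d,T)\le\min\Big\{\frac1T,\frac{2\pi^2d^2}{T^2}\Big\}.$$

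*Moreover, if $T\to\infty$ and $d/\sqrt T\to\infty$, then $T\,R(d,T)\to1$.*

*Proof.* The upper bound follows from (1.3), Theorem 3.1 and the inequality $\|\mathbf A\|_*\le d\|\mathbf A\|$. Appending zero columns to $\mathbf A$ does not change the dual sequence. The lower bound thus follows from Theorem 5.2 with $D=\lfloor\min\{d/C,\sqrt T\}\rfloor$. Finally, for each $\delta\in(0,1)$, Theorem 5.1 with $G\equiv1$ gives $T\,R(d,T)\ge(1-\delta)^2$ as soon as $T$ and $d/\sqrt T$ are large enough. □
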